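\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The convolution theorem for arbitrary parameter sets]{The convolution theorem of H\'ajek and Le Cam for arbitrary parameter sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convolution theorem concerns estimators which are regular on a set $\Theta$ of local parameters. We determine the sets for which it is true. It holds in all locally asymptotically normal models if and only if $\Theta\subset\R^d$ does not lie on a complex hypersurface of bounded density. On the line this means that the number of points of $\Theta$ in a unit interval is unbounded. In higher dimensions there is a critical amount of Fisher information, which may be positive and finite. The theorem holds below it and fails above it. The results allow nuisance parameters, and the critical value is also identified for Gaussian shifts of infinite dimension. For non-Gaussian shifts we obtain necessary and sufficient conditions for analytic densities, for the estimation of an endpoint, and for the validity of Boll's theorem under every absolutely continuous error law.
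\end{abstract}

\subjclass[2020]{Primary 62F12; secondary 62B15, 32A15.}
\maketitle

\section{Introduction}\label{sec:1}

By the convolution theorem of H\'ajek (1970) and Inagaki (1970), the limit law $Q$ of a regular sequence of estimators in a locally asymptotically normal (LAN) model has the efficient normal law $P$ as a factor, $Q=P\ast\nu$. Le Cam (1972) derived this from the comparison of shift experiments due to Boll (1955), and thereby extended it to non-Gaussian limits. Regularity means that the limit law is the same under all local parameters from a set $\Theta$, classically the whole space. Janssen and Ostrovski (2013) studied what remains when $\Theta$ is sparse. For a real parameter under LAN they proved the theorem when the closure of $\Theta$ has an interior point. For general shift experiments they assumed a boundedly complete subfamily $\Theta_1$ with $\Theta_1+\Theta_1\subset\Theta$. Our purpose is to find a condition which is necessary as well as sufficient, without assuming any structure on $\Theta$.

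The earlier work on restricted parameter sets gives sufficient conditions. Bickel's proof by characteristic functions only needs a set of uniqueness for analytic functions, see Droste and Wefelmeyer (1984) and Beran (1997). Convex cones are treated by van der Vaart (1989, 1998). Bounded completeness is a problem of $L_1$-approximation, see Hallin, Werker and Zhou (2023), and approximation by sparse translates of a Gaussian was studied by Zalik (1978). In the other direction, rounding destroys the convolution structure for $\Theta=\mathbb Z$, but this relies on the group property. P\"otzelberger, Schachermayer and Strasser (2000) gave counterexamples of a different kind in infinite dimension, compare Le Cam (1994). Beran (1995) surveys the history, and Hirukawa, Taniguchi and Hallin (2026) give a recent second order version. We know of no earlier characterization of the admissible sets $\Theta$, even on the line. Our proofs use unbiased estimators of zero, as in Rao's covariance method, and weak limits of translates, as in the sampling theory of Beurling (1989).

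The main theorem and three examples are stated in the remainder of this section. Section \ref{sec:2} relates the convolution theorem to unbiased estimators of zero in a general experiment. Section \ref{sec:3} contains the solution for Gaussian shifts, and Section \ref{sec:4} treats other error laws. Section \ref{sec:5} returns to sequences of estimators and completes the proof of the main theorem.

\medskip
\textbf{The model.} Let $0\in\Theta\subset\R^d$. A sequence of experiments $(\Omega_n,\mathcal A_n,\{P_{n,\vt}:\vt\in\Theta\})$ is LAN with positive definite information matrix $J$ if there are statistics $X_n$ with
\begin{equation}\label{eq:lan}
\log\frac{dP_{n,\vt}}{dP_{n,0}}=\vt^{\top}X_n-\frac12\vt^{\top}J\vt+o_{P_{n,0}}(1),\qquad \Law(X_n|P_{n,0})\to N(0,J)
\end{equation}
for all $\vt\in\Theta$. We estimate $A\vt$, where $A$ is a $k\times d$ matrix of rank $k\ge1$. Estimators are written on the local scale.

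\begin{defn}
A sequence $T_n:\Omega_n\to\R^k$ is \emph{$\Theta$-regular} with limit $Q$ if $\Law(T_n-A\vt|P_{n,\vt})\to Q$ weakly for every $\vt\in\Theta$. We say that the \emph{convolution theorem holds} if every such limit has the form
\[
Q=N(0,AJ^{-1}A^{\top})\ast\nu
\]
with a probability measure $\nu$. Otherwise it \emph{fails}.
\end{defn}

A \emph{hypersurface} is the zero set $Z\subset\C^d$ of an entire function which does not vanish identically. Area means Hausdorff measure of real dimension $2d-2$, which is counting measure for $d=1$. Balls in $\C^d$ are denoted by $B(x,r)$.

\begin{defn}\label{def:thin}
A hypersurface $Z$ has \emph{bounded density} if for some $C<\infty$
\begin{equation}\label{eq:density}
\operatorname{area}(Z\cap B(x,r))\le Cr^{2d}\qquad\text{for all }x\in\R^d,\ r\ge1 .
\end{equation}
It is \emph{transversal} to a linear subspace $G\subset\R^d$ if there is $\delta>0$ such that for each $x\in\R^d$ some $b\in G$ satisfies
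\begin{equation}\label{eq:transversal}
|b|\le1/\delta,\qquad \dist(x+b,Z)\ge\delta .
\end{equation}
\end{defn}

Thus transversality fails exactly when a sequence of real translates of $Z$ approaches every point of $G$.

\begin{thm}\label{thm:main}
Let $\Theta\subset\R^d$ be an arbitrary set containing $0$.

(a) The convolution theorem for the full parameter $\vt$ holds in all LAN sequences with parameter set $\Theta$ if and only if $\Theta$ is not contained in a hypersurface of bounded density.

(b) Fix $J$ and $A$, and let $G=J^{-1}A^{\top}\R^k$ be the space of least favourable directions. There is $t^*\in[0,\infty]$ such that the convolution theorem for $A\vt$ holds in every LAN sequence with information $tJ$, $0<t<t^*$, and fails in every LAN sequence with information $tJ$, $t>t^*$. We have $t^*<\infty$ if and only if $\Theta$ is contained in a hypersurface of bounded density which is transversal to $G$.

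(c) Let $d=1$. In each LAN sequence, whatever its information, the convolution theorem holds if and only if
\begin{equation}\label{eq:cluster}
\sup_{x\in\R}\#(\Theta\cap[x,x+1])=\infty .
\end{equation}
\end{thm}

The details of the following examples are given at the end of Section \ref{sec:3}.

\begin{example}\label{ex:power}
For $\Theta=\{n^\alpha:n=0,1,2,\dots\}$, $\alpha>0$, the convolution theorem holds if and only if $\alpha<1$. For $1/2<\alpha<1$ the limit experiment is not boundedly complete. In this range the theorem is true although neither Basu's theorem nor analytic continuation from $\Theta$ applies.
\end{example}

\begin{example}[A phase transition]\label{ex:curve}
Let $A$ be the identity. For a semialgebraic set the convolution theorem holds, in any given LAN sequence, if and only if the set has an interior point. For the arc
\[
\Theta=\{(s,e^{-s^2/2}-1):|s|\le1\}\subset\R^2
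\]
and information $tI$, it holds for $t<1$ and fails for $t>1$. Hence the theorem can be true for a model and false for two independent copies of that model.
\end{example}

\begin{example}[Signal plus noise]\label{ex:signal}
Suppose we observe $X=B+h(\vt)\in C[0,1]$, where $B$ is a Brownian motion and $h(\vt)(s)=\int_0^s\vt(u)\,du$. Let $(e_i)$ be an orthonormal basis of $L_2[0,1]$ and let $0\in\Pi_i\subset\R$. Let $\Theta$ consist of the finite sums $\sum\alpha_ie_i$ with $\alpha_i\in\Pi_i$. Janssen and Ostrovski (2013), Example 16, considered such sets when all $\overline{\Pi}_i$ have interior points. Consider the randomized estimators of $h(\vt)$ whose error law does not depend on $\vt\in\Theta$. Wiener measure is a factor of all these error laws if and only if every $\Pi_i$ satisfies \eqref{eq:cluster}.
\end{example}

\section{Unbiased estimators of zero and a general version of the convolution theorem}\label{sec:2}

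Let $E=(\Omega,\mathcal A,\{P_\vt:\vt\in\Theta\})$ be an experiment with an arbitrary nonempty parameter set. Consider a functional $g:\Theta\to\R^k$ and a statistic $S:\Omega\to\R^k$ with
\begin{equation}\label{eq:S}
\Law(S|P_\vt)=P\ast\varepsilon_{g(\vt)},\qquad\vt\in\Theta,
\end{equation}
where $\varepsilon_x$ is the Dirac measure. In this section the Fourier transform $\widehat P$ is assumed to have no zeros. A Markov kernel $K$ from $\Omega$ to $\R^k$ is equivariant in law if
\begin{equation}\label{eq:K}
KP_\vt=Q\ast\varepsilon_{g(\vt)},\qquad\vt\in\Theta,
\end{equation}
for some $Q$. The convolution theorem holds for $E$ if \eqref{eq:K} always implies $Q=P\ast\nu$ with a probability measure $\nu$. A \emph{null statistic} is a real statistic $u$ with $\E_\vt u=0$ for all $\vt\in\Theta$.

\begin{defn}
The experiment $E$ is \emph{uniformly incomplete} (with respect to $S$) if there are $\rho>0$, $C<\infty$ and null statistics $u_y$, $y\in\R^k$, such that $|u_y|\le C$ and
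\begin{equation}\label{eq:pos}
u_y\ge1\quad\text{on }\{|S-y|\le\rho\}.
\end{equation}
\end{defn}

\begin{thm}\label{thm:suff}
If $E$ is not uniformly incomplete, then the convolution theorem holds for $E$.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:K} holds and that $P$ is not a factor of $Q$. The function $\chi=\widehat Q/\widehat P$ is continuous and Hermitian with $\chi(0)=1$. By Bochner's theorem it is not positive definite. So there are finitely many $\xi_j\in\R^k$ and $c_j\in\C$ with $\sum_{j,l}c_j\bar c_l\chi(\xi_j-\xi_l)=-2$. Define the real trigonometric polynomials
\[
\ell(z)=\Big|\sum_jc_je^{i\langle\xi_j,z\rangle}\Big|^2,\qquad
\tilde\ell(z)=\sum_{j,l}c_j\bar c_l\,\chi(\xi_j-\xi_l)\,e^{i\langle\xi_j-\xi_l,z\rangle}.
\]
Then $\int\ell(z+a)\,Q(dz)=\int\tilde\ell(z+a)\,P(dz)$ for all $a\in\R^k$. By \eqref{eq:S} and \eqref{eq:K},
\[
u_y=\int\ell(z-y)\,K(\cdot,dz)-\tilde\ell(S-y)
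\]
is a null statistic, and it is bounded uniformly in $y$. Since $\ell\ge0$ and $\tilde\ell(0)=-2$, condition \eqref{eq:pos} holds for small $\rho$.
\end{proof}

For the converse the null statistics have to be localized. An \emph{envelope} is a Borel function $w:\R^k\to[0,\infty)$ with $\sum_{j\in\mathbb Z^k}\sup_{j+[0,1]^k}w<\infty$. Envelopes are bounded and integrable and vanish at infinity. The functions $z\mapsto\sup_{|z'-z|\le R}w(z')$ and $|f|\ast w$, $f\in L_1$, are again bounded by envelopes.

\begin{lem}\label{lem:perturb}
Suppose that there are an envelope $w$ and null statistics $u_y$, $y\in\R^k$, with \eqref{eq:pos} and
\begin{equation}\label{eq:env}
|u_y|\le w(S-y).
\end{equation}
Then \eqref{eq:K} has a solution with $Q=P\ast\sigma$, where $\sigma$ is a finite signed measure which is not positive. In particular the convolution theorem fails.
\end{lem}

\begin{proof}
Replace $u_y$ by $u_{[y]}$, where $[y]$ is obtained by rounding $y$ to a fine lattice. After halving $\rho$ and enlarging $w$, we may thus assume that $u_y(\omega)$ is jointly measurable. Choose $a\in\R^k$ with $w(z-a)\le1/2$ for $|z|\le\rho$. Next choose a bounded integrable function $v$ with $c:=\int v>0$ and
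\[
v(z)=-\tfrac12\quad(|z|\le\rho),\qquad v(z)\ge w(z)+w(z-a)\quad(|z|>\rho).
\]
Put
\[
q(\omega,y)=v(S(\omega)-y)+u_y(\omega)-u_{y+a}(\omega).
\]
For $|S-y|\le\rho$ we have $q\ge-\frac12+1-\frac12=0$. For $|S-y|>\rho$ we have $q\ge0$ by \eqref{eq:env}. The last two terms have the same finite integral over $y$. Therefore $K(\omega,dy)=c^{-1}q(\omega,y)\,dy$ is a Markov kernel.

Since the $u_y$ are null statistics, $KP_\vt$ has the density $y\mapsto c^{-1}\E_\vt v(S-y)$. This is \eqref{eq:K} with $Q=P\ast\sigma$ and $\sigma(dz)=c^{-1}v(-z)\,dz$. As $\widehat P$ has no zeros, $Q=P\ast\nu$ would force $\nu=\sigma$.
\end{proof}

\begin{rem}\label{rem:general}
(a) A boundedly complete experiment is not uniformly incomplete, as one sees by taking $y$ in the support of $\Law(S|P_\vt)$. So when $\widehat P$ has no zeros, the factorization in Theorem 12(b) of Janssen and Ostrovski (2013) needs no additive condition on $\Theta$.

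(b) Let $S$, $g$ and the estimators take values in a Borel linear subspace $V\subset\R^{\mathbb N}$, for instance $C[0,1]$ embedded by evaluation at the rationals. Suppose that Theorem \ref{thm:suff} applies to the first $k$ coordinates for each $k$. The factors $\nu_k$ are unique and hence consistent. They define a law $\nu$ on $\R^{\mathbb N}$ with $Q=P\ast\nu$, and $1=Q(V)=\int\nu(V-x)\,P(dx)=\nu(V)$. Thus the convolution theorem holds on $V$.

(c) The set of all $P\ast\nu$ on $\R^k$ is convex, and it is weakly closed by L\'evy's continuity theorem. If the convolution theorem fails, separation gives a bounded continuous loss $\ell$ with $\int\ell\,dQ<\inf_a\int\ell(z+a)\,P(dz)$. For this loss an estimator which is equivariant in law is strictly better than all estimators $S+a$.
\end{rem}

\section{The convolution theorem and its converse for Gaussian limit experiments}\label{sec:3}

Let $\Theta$ be a nonempty subset of $H=\R^d$ or $H=\ell_2$. For $t>0$ let $E_t$ be the experiment with observation
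\[
X=\vt+t^{-1/2}W,\qquad\vt\in\Theta,
\]
where $W$ has independent standard normal coordinates. Estimating a continuous linear functional of rank $k$ is equivalent to estimating the orthogonal projection $\pi\vt$ onto a $k$-dimensional subspace $G$. After a change of basis, $G=\R^k$ is spanned by the first $k$ coordinate vectors. Then \eqref{eq:S} holds with $S=\pi X$ and $P=N(0,t^{-1}I_k)$. Put
\begin{equation}\label{eq:tstar}
t^*=\inf\{t>0:E_t\text{ is uniformly incomplete}\},\qquad\inf\emptyset=\infty .
\end{equation}

\begin{thm}\label{thm:threshold}
In finite or infinite dimension, the convolution theorem holds for $E_t$ if $t<t^*$ and fails if $t>t^*$.
\end{thm}

The first assertion is Theorem \ref{thm:suff}. The second follows from Lemma \ref{lem:perturb} and the next lemma. It shows that any additional amount of information suffices to localize null statistics.

\begin{lem}\label{lem:split}
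Suppose that $E_s$ has null statistics $u_y$, $y\in G$, with \eqref{eq:pos} and $|u_y(x)|\le Ce^{C|\pi x-y|}$. Then for each $t>s$ the experiment $E_t$ satisfies the assumptions of Lemma \ref{lem:perturb}. In particular $t^*\le s$.
\end{lem}

\begin{proof}
Let $X'$ and $X''$ be independent observations from $E_s$ and $E_{t-s}$, and put $\lambda=s/t$. Then $X=\lambda X'+(1-\lambda)X''$ is an observation from $E_t$. The difference $D=X'-X''$ is independent of $X$, and its law does not depend on $\vt$. We have $X'=X+(1-\lambda)D$ and $X''=X-\lambda D$. With $r=\lambda\rho/2$ define
\[
\tilde u_y(x)=\E\big[u_y(x+(1-\lambda)D)\,\mathbf 1\{|\pi x-\lambda\pi D-y|\le r\}\big].
\]
By independence,
\[
\E_\vt\tilde u_y(X)=\E_\vt u_y(X')\cdot P_\vt(|\pi X''-y|\le r)=0,\qquad\vt\in\Theta .
\]
Write $z=\pi x-y$ and $q(z)=\Pr(|z-\lambda\pi D|\le r)$. On this event
\[
|z+(1-\lambda)\pi D|=\lambda^{-1}|z-(1-\lambda)(z-\lambda\pi D)|\le(|z|+r)/\lambda .
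\]
Hence $\tilde u_y(x)\ge q(z)$ for $|z|\le r$, and $|\tilde u_y(x)|\le Ce^{C(|z|+r)/\lambda}q(z)$ for all $x$. The function $q$ is continuous and positive and has Gaussian decay. Division by $\min_{|z|\le r}q(z)$ gives \eqref{eq:pos} with radius $r$, and \eqref{eq:env}.
\end{proof}

We now take $H=\R^d$ and express $t^*$ in terms of entire functions. Let $\F_a$ be the space of entire functions on $\C^d$ which are real on $\R^d$ and satisfy
\[
\|F\|_a=\sup_z|F(z)|\,e^{-a|\im z|^2/2}<\infty .
\]
Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|\nabla F(z)|\le C_d\|F\|_a\,e^{a(|\im z|+1)^2/2}.
\end{equation}
We write $z^2=\sum_jz_j^2$, so that $|e^{-z^2}|=e^{-|\re z|^2+|\im z|^2}$. We also put $\Gamma_tu(h)=\E u(h+t^{-1/2}W)$. Recall that a bounded function $u$ with $\Gamma_tu=0$ vanishes almost everywhere.

\begin{lem}\label{lem:gauss}
(a) If $u$ is bounded, then $\Gamma_tu\in\F_t$ and $\|\Gamma_tu\|_t\le\|u\|_\infty$.

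(b) For $F\in\F_a$ and $t>a$ put $\Gamma_t^{-1}F(x)=\E F(x+it^{-1/2}W)$, $x\in\R^d$. This function is real, bounded and Lipschitz, with constants at most $C(a,t,d)\|F\|_a$. It satisfies $\Gamma_t\Gamma_t^{-1}F=F$, and it tends to $F$ uniformly on $\R^d$ as $t\to\infty$.

(c) If $u$ is a bounded null statistic of $E_t$, then $x\mapsto u(x+b)e^{-t\langle b,x-y\rangle}$ is a null statistic of $E_t$ for all $b,y\in\R^d$.
\end{lem}

\begin{proof}
Let $\varphi_t$ be the density of $t^{-1/2}W$. Part (a) follows from $|\varphi_t(x-i\eta)|=\varphi_t(x)e^{t|\eta|^2/2}$. In (b) the function is real because $W$ is symmetric. The bounds and the convergence follow from the definition of $\|F\|_a$ and \eqref{eq:cauchy}, whose bounds are integrable at $\im z=t^{-1/2}W$ when $t>a$. If $W'$ is an independent copy of $W$, the law of $W'+iW$ is invariant under multiplication by $e^{i\alpha}$. The mean value property therefore gives $\E F(h+t^{-1/2}(W'+iW))=F(h)$. Part (c) follows from the identity
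\[
\varphi_t(x-\vt)\,e^{-t\langle b,x\rangle}=\varphi_t(x+b-\vt)\,e^{t|b|^2/2-t\langle b,\vt\rangle}.\qedhere
\]
\end{proof}

For $a>0$ consider the following condition.

\smallskip
\noindent$(L_a)$ There are $R,c>0$ and functions $F_x\in\F_a$, $x\in\R^d$, which vanish on $\Theta$ and satisfy
\[
\sup_x\|F_x\|_a<\infty,\qquad\max\{|F_x(x+b)|:b\in G,\ |b|\le R\}\ge c\quad\text{for all }x .
\]

\begin{thm}\label{thm:geometry}
The following assertions are equivalent.

(i) $t^*<\infty$.

(ii) Condition $(L_a)$ holds for some $a$.

(iii) For some $a$, condition $(L_a)$ holds with a single function $F_x=F$ which is nonnegative on $\R^d$.

(iv) $\Theta$ lies on a hypersurface of bounded density which is transversal to $G$.

\noindent For $G=\R^d$ every hypersurface of bounded density is transversal, and
\begin{equation}\label{eq:formula}
t^*=\inf\{a>0:(L_a)\text{ holds}\}.
\end{equation}
\end{thm}

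The proof uses three classical results on hypersurfaces.

\smallskip
\noindent(H1) \emph{Crofton's formula}, see Lelong and Gruman (1986) or Chirka (1989). Let $f$ be entire with $f(p)\ne0$. For a unit vector $\zeta\in\C^d$ let $n_\zeta(r)$ be the number of zeros of $w\mapsto f(p+w\zeta)$ in $|w|<r$. The mean of $n_\zeta(r)$ over the unit sphere equals $c_dr^{2-2d}\operatorname{area}(\{f=0\}\cap B(p,r))$, where multiplicities are counted on both sides.

\smallskip
\noindent(H2) \emph{The theorem of Lelong and Stoll}, see Lelong (1964), Stoll (1974), or Lelong and Gruman (1986), Chap.~3. A hypersurface with $\operatorname{area}(Z\cap B(0,r))=O(r^{2d-2+\beta})$, $\beta>0$, is the zero set, with multiplicity one, of an entire function of order at most $\beta$.

\smallskip
\noindent(H3) \emph{The theorem of Bishop} (1964), see also Chirka (1989), Sect.~15. A sequence of hypersurfaces with locally uniformly bounded areas has a subsequence which converges, as a sequence of closed sets, to an analytic set of pure dimension $d-1$ or to the empty set.

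\begin{proof}[Proof of Theorem \ref{thm:geometry}]
\emph{Step 1. If $E_t$ is uniformly incomplete, then $(L_t)$ holds. Hence (i) implies (ii).}
Put $F_x=\Gamma_tu_{\pi x}$ and $R=1$. By Lemma \ref{lem:gauss}(a) only the lower bound has to be shown. Suppose that the maxima in $(L_t)$ tend to zero along a sequence $x_n$. The functions $u_{\pi x_n}(x_n+\cdot)$ have a subsequence with a weak$^*$ limit $v\in L_\infty(\R^d)$. We have $v\ge1$ almost everywhere on $\{|\pi x|\le\rho\}$. Moreover $\Gamma_tv$ vanishes on the unit ball of $G$, and so on $G$. Integrate the last $d-k$ variables of $v$ against $N(0,t^{-1}I_{d-k})$. We obtain a bounded function on $\R^k$ which is at least $1$ near the origin and has vanishing Gaussian convolution. This is impossible.

\emph{Step 2. (ii) implies (iii).}
By \eqref{eq:cauchy} the $F_x$ have a common Lipschitz constant $L$ on $\R^d$. Choose a lattice $\Lambda$ which has a point within distance $\min(1,c/(2L))$ of each point of $\R^d$. Define
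\[
F(z)=\sum_{x\in\Lambda}F_x(z)^2e^{-(z-x)^2}.
\]
Then $F\in\F_{2a+2}$ vanishes on $\Theta$ and is nonnegative on $\R^d$. Given $x'\in\R^d$, take a nearest $x\in\Lambda$ and $b\in G$ with $|b|\le R$ and $|F_x(x+b)|\ge c$. Then $F(x'+b)\ge(c/2)^2e^{-(R+1)^2}$.

\emph{Step 3. (iii) implies (i).}
The function $F$ is Lipschitz and nonnegative on $\R^d$. After multiplying $F$ by a constant, we can therefore find a finite net $G_0\subset\{b\in G:|b|\le R\}$ with $\sum_{b\in G_0}F(x+b)\ge3$ for all $x\in\R^d$. By Lemma \ref{lem:gauss}(b), for large $t$ the function $u=\Gamma_t^{-1}F$ is a bounded null statistic of $E_t$ with $\sum_{b\in G_0}u(x+b)\ge2$. For $y\in G$ put
\[
u_y(x)=\sum_{b\in G_0}u(x+b)\,e^{-t\langle b,\pi x-y\rangle}.
\]
Since $\langle b,\pi x\rangle=\langle b,x\rangle$ for $b\in G$, these are null statistics by Lemma \ref{lem:gauss}(c). They satisfy \eqref{eq:pos} for small $\rho$, and $|u_y(x)|\le Ce^{C|\pi x-y|}$. Lemma \ref{lem:split} yields $t^*\le t$.

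\emph{Step 4. (iii) implies (iv).}
Let $Z=\{F=0\}$ and let $p\in\R^d$ be any point with $F(p)\ge c$. By \eqref{eq:cauchy}, $\dist(p,Z)$ has a positive lower bound which does not depend on $p$. This proves transversality. Jensen's formula on the complex lines through $p$ gives
\[
n_\zeta(r)\le\log\big(c^{-1}\|F\|_a\big)+ae^2r^2/2\le Cr^2,\qquad r\ge1 .
\]
By (H1) we get $\operatorname{area}(Z\cap B(p,r))\le C'r^{2d}$. Every $x\in\R^d$ is within distance $R$ of such a point $p$, and \eqref{eq:density} follows.

\emph{Step 5. (iv) implies (ii).}
By (H2), $Z$ is the zero set, with multiplicity one, of an entire function $f$ of order at most $2$. We need bounds which are uniform under real translations. They come from the classical device of multiplying rotated copies. Let $p\in\R^d$ satisfy $\dist(p,Z)\ge\delta$. With $\omega=e^{2\pi i/3}$ put
\[
f_p(z)=f(p+z)\,f(p+\omega z)\,f(p+\omega^2z)/f(p)^3 .
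\]
For a unit vector $\zeta$, the function $w\mapsto f_p(w\zeta)$ is an entire function of $w^3$, of order at most $2/3$ in that variable. Hadamard's theorem gives
\[
f_p(w\zeta)=\prod_j(1-w^3/w_j^3),
\]
where the $w_j$ are the zeros of $w\mapsto f(p+w\zeta)$. Consequently
\begin{equation}\label{eq:product}
\log^+|f_p(r\zeta)|\le\sum_j\log\Big(1+\frac{r^3}{|w_j|^3}\Big)=\int_0^\infty n_\zeta(s)\frac{3r^3}{s(s^3+r^3)}\,ds .
\end{equation}
The function $n_\zeta$ is increasing and vanishes for $s\le\delta$. By (H1) and \eqref{eq:density}, its mean over $\zeta$ is thus at most $Cs^2$ for all $s>0$, with $C$ independent of $p$. By \eqref{eq:product} the mean of $\log^+|f_p|$ over the sphere of radius $r$ is at most $Cr^2\int_0^\infty3s(1+s^3)^{-1}ds$. The function $\log^+|f_p|$ is nonnegative and subharmonic. Poisson's inequality on the ball of radius $2|z|$ therefore yields
\[
|f_p(z)|\le e^{C_1|z|^2},\qquad z\in\C^d,
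\]
with $C_1$ independent of $p$.

Now $\Phi_p(z)=f_p(z-p)e^{-C_1(z-p)^2}$ vanishes on $Z$, equals $1$ at $p$, and satisfies $|\Phi_p(z)|\le e^{2C_1|\im z|^2}$. For $x\in\R^d$ choose $p=x+b$ as in \eqref{eq:transversal}, and put $F_x(z)=\frac12\big(\Phi_p(z)+\overline{\Phi_p(\bar z)}\big)$. These functions satisfy $(L_{4C_1})$.

\emph{Step 6. The case $G=\R^d$.}
Suppose that $Z$ has bounded density and is not transversal to $\R^d$. Then there are $x_n\in\R^d$ with $\dist(x,Z-x_n)\to0$ for all $x\in\R^d$. By (H3), $\R^d$ is contained in an analytic set of dimension $d-1$. This is impossible, because a holomorphic function on a ball with real centre vanishes identically if it vanishes at all real points of the ball.

Step 1 gives the inequality ``$\ge$'' in \eqref{eq:formula}. Conversely, assume $(L_a)$ and let $t>a$. The null statistics $v_y=\Gamma_t^{-1}F_y$ of $E_t$ are uniformly bounded and uniformly Lipschitz. We have $|\Gamma_tv_y|\ge c$ at some point within distance $R$ of $y$. Cutting off the Gaussian tail, we find $R'$ independent of $y$ and vectors $b_y$ with $|b_y|\le R'$ and $|v_y(y+b_y)|\ge c/2$. The null statistics
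\[
u_y(x)=2\,\frac{v_y(x+b_y)}{v_y(y+b_y)}\,e^{-t\langle b_y,x-y\rangle}
\]
equal $2$ at $y$ and satisfy the assumptions of Lemma \ref{lem:split}. Hence $t^*\le t$.
\end{proof}

We can now supply the details of the examples from Section \ref{sec:1}. Their transfer to LAN sequences is Lemma \ref{lem:transfer} below.

\begin{example}
In Example \ref{ex:power}, condition \eqref{eq:cluster} is equivalent to $\alpha<1$. For $\alpha>1/2$ the canonical product with zero set $\Theta$ has order $1/\alpha<2$. Its product with $e^{-\kappa z^2}$ lies in $\F_{4\kappa}$ for each $\kappa>0$. By Lemma \ref{lem:gauss}(b), no $E_t$ is boundedly complete.
\end{example}

\begin{example}
We verify Example \ref{ex:curve}. If $\Theta$ has an interior point, then all $E_t$ are boundedly complete. A semialgebraic set without interior points lies in the zero set of a real polynomial $f\ne0$. Put
\[
F_x(z)=f(z)\,e^{-\kappa(z-x)^2}\Big/\max_{b\in\R^d,\,|b|\le1}|f(x+b)| .
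\]
All norms on polynomials of a given degree are equivalent. Hence $(L_{4\kappa})$ holds for every $\kappa>0$, and $t^*=0$.

For the arc we may translate $\Theta$ to $\{(s,e^{-s^2/2}):|s|\le1\}$. The functions
\[
F_x(z)=\frac{z_2-e^{-z_1^2/2}}{1+|x_2|}\,e^{-\kappa(z-x)^2}
\]
are bounded in $\F_{1+4\kappa}$. At one of the points $(x_1,x_2\pm1)$ we have $|F_x|\ge e^{-\kappa}/2$. Thus $t^*\le1$ by \eqref{eq:formula}.

Now let $a<1$ and let $F\in\F_a$ vanish on the arc. Then $F(w,e^{-w^2/2})=0$ for all $w\in\C$. Fix $\beta>0$ and write
\[
F(w,e^{-\beta/2})=f_0(w^2)+wf_1(w^2)
\]
with entire functions $f_0,f_1$. The left side vanishes at both square roots of each point of $\beta+4\pi i\mathbb Z$. So $f_0$ and $f_1$ vanish on this progression. For $\zeta=w^2$ we have $(\im w)^2=(|\zeta|-\re\zeta)/2$. Therefore $e^{a\zeta/4}f_j(\zeta)$ has exponential type at most $a/4$. The substitution $\zeta=\beta+4\pi in$ gives an entire function of $n$ of type at most $a\pi<\pi$ which vanishes on $\mathbb Z$. By Carlson's theorem it is zero. As $\beta$ was arbitrary, $F=0$. Hence $t^*=1$.
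\end{example}

\begin{example}
In Example \ref{ex:signal} the coordinates $X_i=\int e_i\,dX$ form the experiment $E_1$ on $\ell_2$. Suppose first that all $\Pi_i$ satisfy \eqref{eq:cluster}. Finitely many values of $X$ form a statistic $S=\sum_iX_ia_i$ with $a_i\in\R^k$ and $\sum|a_i|^2<\infty$. By Remark \ref{rem:general}(b) it is enough to exclude uniform incompleteness with respect to $S$.

Assume that it holds with constants $\rho$ and $C\ge1$. Choose $n$ with
\[
\Pr\Big(\Big|\sum_{i>n}W_ia_i\Big|>\rho/2\Big)\le\frac1{4C}.
\]
By \eqref{eq:cluster} and the pigeonhole principle there are $x^N\in\R^n$ such that each $\Pi_i$, $i\le n$, has $N$ points within distance $1/N$ of $x_i^N$. Put $y_N=\sum_{i\le n}x_i^Na_i$ and
\[
v_N(z)=\E\,u_{y_N}(x^N+z,W_{n+1},W_{n+2},\dots),\qquad z\in\R^n .
\]
Then $|v_N|\le C$, and $v_N\ge1/2$ on a fixed neighbourhood of $0$. The function $\Gamma_1v_N$ vanishes on a grid with $N$ points per coordinate, and these grids shrink to $0$. Let $v$ be the weak$^*$ limit of a subsequence. Along it $\Gamma_1v_N\to\Gamma_1v$ locally uniformly on $\C^n$. Taking divided differences on the grids, we see that all derivatives of $\Gamma_1v$ vanish at $0$. So $v=0$, a contradiction.

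Suppose next that some $\Pi_i$ violates \eqref{eq:cluster}. By Theorem \ref{thm:line}(a) below there is a randomized estimator $T_i$ of $\alpha_i$, based on $X_i$, with error law $N(0,1)\ast\sigma$, where $\sigma$ is not positive. The error law of $X+(T_i-X_i)h(e_i)$ is the convolution of Wiener measure with the image of $\sigma$ under $\alpha\mapsto\alpha h(e_i)$. This signed factor is the only possible one, since the characteristic functional of Wiener measure has no zeros.
\end{example}

\section{Non-Gaussian limit experiments}\label{sec:4}

Consider the shift experiment $\{P\ast\varepsilon_\vt:\vt\in\Theta\}$ on $\R^d$, where $P$ has a Lebesgue density $p$. Both $S$ and $g$ are the identity. We write
\[
Mu(h)=\int u(x)\,p(x-h)\,dx .
\]
For $\Theta\subset\R$ let $m(\Theta)$ be the supremum of all $m$ such that there are arbitrarily short intervals containing $m$ points of $\Theta$. Condition \eqref{eq:cluster} is equivalent to $m(\Theta)=\infty$.

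\begin{thm}\label{thm:line}
Let $d=1$ and suppose that $\widehat P$ has no zeros.

(a) Let $m(\Theta)\le m<\infty$, and let $p$ and its weak derivatives up to order $m-1$ be bounded in modulus by an envelope. Then the assumptions of Lemma \ref{lem:perturb} hold, and the convolution theorem fails.

(b) Let $p$ be smooth with $\|p^{(j)}\|_1\le C^{j+1}j!$ for all $j$. Then the convolution theorem holds if and only if $m(\Theta)=\infty$.

(c) Let $P$ be a gamma law with integer shape parameter $m$. Then the convolution theorem holds if and only if $m(\Theta)>m$.
\end{thm}

Part (b) covers the normal, Cauchy, Student and logistic laws.

\begin{proof}
(a) Choose $\delta>0$ such that no closed interval of length $m\delta$ contains more than $m$ points of $\Theta$. Cut $\Theta$ at every gap of length at least $\delta$. The resulting clusters $\gamma$ have at most $m$ points. Their convex hulls $I_\gamma$ have length at most $m\delta$ and mutual distance at least $\delta$. Fix $x_\gamma\in\gamma$. For $j\le m$ the set $\Lambda_j$ of the $j$-th points of the clusters is $\delta$-separated.

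Take a real Schwartz function $\psi$ with $\psi(0)=1$ and compactly supported Fourier transform. For large $N$ we have $\psi(x/N)\ge1/2$ for $|x|\le m\delta$, and
\[
\sum_{\lambda\in\Lambda}|\psi(N(x-\lambda))|\le\tfrac14
\]
whenever $\Lambda$ is $\delta$-separated and $\dist(x,\Lambda)\ge\delta$. For $\Lambda=\Lambda_j\setminus\gamma$ the matrix $(\psi(N(\lambda'-\lambda)))_{\lambda',\lambda\in\Lambda}$ is thus within $1/4$ of the identity as an operator on $\ell_\infty$. So there are real numbers $c_\lambda$ with $|c_\lambda|\le4/3$ such that
\[
1-\sum_{\lambda\in\Lambda}c_\lambda\psi(N(x-\lambda))
\]
vanishes on $\Lambda$. This function is at least $2/3$ on $I_\gamma$. Let $\beta_\gamma$ be the product of these $m$ functions and of $\psi((x-x_\gamma)/N)$. Then $\beta_\gamma=0$ on $\Theta\setminus\gamma$ and $\beta_\gamma\ge\frac12(\frac23)^m$ on $I_\gamma$. The functions $\beta_\gamma(x_\gamma+\cdot)$ are bounded in the Schwartz space, and their Fourier transforms are supported in a fixed interval $[-L,L]$.

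For $0<\rho\le1$ let $b_y=2\cdot\mathbf 1_{[y-\rho,y+\rho]}$. Below, $w_1,\dots,w_4$ are envelopes which depend neither on $\rho$ nor on $y$. The function $Mb_y$ is of class $C^{m-1}$, with $|(Mb_y)^{(j)}(h)|\le\rho w_1(h-y)$ for $j<m$. Let $q_{\gamma,y}$ be the Lagrange polynomial of $Mb_y/\beta_\gamma$ on $\gamma$. Newton's formula and the mean value theorem for divided differences give
\[
|q_{\gamma,y}(x)|\le\rho\,w_2(x_\gamma-y)\,(1+|x-x_\gamma|)^{m-1}.
\]
The function $R_y=\sum_\gamma q_{\gamma,y}\beta_\gamma$ agrees with $Mb_y$ on $\Theta$. Since the $x_\gamma$ are separated,
\[
|R_y(x)|\le C\rho\sum_\gamma w_2(x_\gamma-y)(1+|x-x_\gamma|)^{-2}\le\rho\,w_3(x-y).
\]
The series converges uniformly and in $L_1$. So $R_y$ is continuous and $\widehat R_y$ is supported in $[-L,L]$. By Wiener's lemma there is a real $\phi\in L_1$ with $\widehat\phi(\xi)\widehat P(-\xi)=1$ on $[-L,L]$. Then $M(\phi\ast R_y)=R_y$ and $|\phi\ast R_y(x)|\le\rho w_4(x-y)$. Hence $u_y=b_y-\phi\ast R_y$ is a null statistic. It satisfies \eqref{eq:pos} and \eqref{eq:env} as soon as $\rho\sup w_4\le1$.

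(b) Each $|p^{(j)}|$ is an envelope, because $p^{(j)}$ and $p^{(j+1)}$ are integrable. So necessity follows from (a). Now let $m(\Theta)=\infty$, and suppose that the experiment is uniformly incomplete. Choose $y_n$ such that $n$ points of $\Theta$ lie within distance $1/n$ of $y_n$. We may assume that $v_n=u_{y_n}(y_n+\cdot)$ has a weak$^*$ limit $v$, and then $v\ge1$ almost everywhere near $0$. By Rolle's theorem, $(Mv_n)^{(j)}$ has a zero in $[-1/n,1/n]$ for $j<n$. The derivatives of each order are bounded uniformly in $n$, and hence $(Mv)^{(j)}(0)=0$ for all $j$. The assumption on $p$ makes $Mv$ real analytic, so $Mv=0$. Wiener's closure theorem gives $v=0$, a contradiction. Theorem \ref{thm:suff} now applies.

(c) We may take $p(x)=x^{m-1}e^{-x}/(m-1)!$ for $x>0$. Necessity follows from (a). If $u$ is a bounded null statistic, then
\[
e^{-h}Mu(h)=\int_h^\infty\frac{(x-h)^{m-1}}{(m-1)!}\,e^{-x}u(x)\,dx
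\]
vanishes on $\Theta$. Its derivative of order $m-1$ is $\pm\int_h^\infty e^{-x}u(x)\,dx$. By Rolle's theorem this derivative has two zeros in any interval which contains $m+1$ points of $\Theta$. So $u$ cannot be positive throughout such an interval. For $m(\Theta)>m$ this excludes uniform incompleteness.
\end{proof}

Boll's theorem says that the convolution theorem holds for $\Theta=\R^d$ and every absolutely continuous $P$, whether or not $\widehat P$ has zeros; see Boll (1955) and Le Cam (1972). The next result describes the sets which can replace $\R^d$ in it.

We shall use the asymptotic representation theorem, see van der Vaart (1998), Theorem 9.3. If experiments converge weakly to a dominated experiment, and statistics converge in law under every parameter, then their limit laws are the images of the limit experiment under a single kernel. Randomized statistics are included by adjoining a uniform variable.

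\begin{thm}\label{thm:all}
Let $\Theta\subset\R^d$. The convolution theorem holds for every absolutely continuous $P$ if and only if there are $y_n\in\R^d$ with
\begin{equation}\label{eq:dense}
\dist(h,\Theta-y_n)\to0\qquad\text{for all }h\in\R^d .
\end{equation}
\end{thm}

\begin{proof}
Assume \eqref{eq:dense} and \eqref{eq:K}, and put $K_n(x,B)=K(x+y_n,B+y_n)$. Given $h$, choose $h_n\in\Theta-y_n$ with $h_n\to h$. Then $K_n(P\ast\varepsilon_{h_n})=Q\ast\varepsilon_{h_n}$, and $P\ast\varepsilon_{h_n}\to P\ast\varepsilon_h$ in total variation. Hence $K_n(P\ast\varepsilon_h)\to Q\ast\varepsilon_h$ weakly for all $h\in\R^d$. The representation theorem and Boll's theorem give $Q=P\ast\nu$.

If \eqref{eq:dense} is impossible, there is $\delta\in(0,1)$ such that each ball of radius $1/\delta$ contains a point at distance at least $\delta$ from $\Theta$. For each $y$ choose such a point $z_y$ with $3\le|z_y-y|\le3+2/\delta$. Let $f\ge0$ be a nonzero smooth function with compact support in $\{|x|<\delta\}$, and put $f_y=f(\cdot-z_y)$. Let $P$ be the mixture of Cauchy laws with
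\[
\widehat P(\xi)=\int_0^\infty e^{-s}e^{-s|\xi|}\,ds=\frac1{1+|\xi|}.
\]
The bounded function $u_y=-f_y-(-\Delta)^{1/2}f_y$ satisfies $Mu_y=-f_y$, so it is a null statistic. Outside the support of $f_y$ we have
\[
u_y(x)=c_d\int f_y(z)\,|x-z|^{-d-1}\,dz,\qquad c_d>0 .
\]
Thus $u_y(x)\ge c>0$ for $|x-y|\le1$, and $|u_y(x)|\le C(1+|x-y|)^{-d-1}$, uniformly in $y$. Lemma \ref{lem:perturb} applies to $u_y/c$.
\end{proof}

\section{From limit experiments to sequences of estimators}\label{sec:5}

The passage from estimators to kernels is due to Le Cam. For the negative statements we also need the opposite passage, within the given sequence of experiments.

\begin{lem}\label{lem:transfer}
Assume \eqref{eq:lan}. A law $Q$ is the limit of a $\Theta$-regular sequence of nonrandomized estimators if and only if there is a kernel $K$ with
\[
K\,N(J\vt,J)=Q\ast\varepsilon_{A\vt}\qquad\text{for all }\vt\in\Theta .
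\]
\end{lem}

\begin{proof}
Suppose that under $P_{n,0}$ the pair $(X_n,T_n)$ converges in law to $\mu(dx,dy)=N(0,J)(dx)K(x,dy)$. By Le Cam's third lemma it converges under $P_{n,\vt}$ to
\begin{equation}\label{eq:third}
e^{\vt^\top x-\vt^\top J\vt/2}\mu(dx,dy)=N(J\vt,J)(dx)\,K(x,dy).
\end{equation}
For a regular sequence such a limit $\mu$ exists along a subsequence, by tightness. This gives the kernel.

Conversely, let $K$ be given, define $\mu$ as above, and let $X$ have the law $N(0,J)$. Partition $\R^d$ into cubes $D$ of side $1/j$. Since $X$ has no atoms, there is a Borel map $\tau_j:\R^d\to\R^k$ with
\[
\Pr(X\in D,\ \tau_j(X)\in\cdot\,)=\mu(D\times\cdot\,)
\]
for every cube $D$. Then $\Law(X,\tau_j(X))\to\mu$. By the theorems of Lusin and Tietze we can make $\tau_j$ continuous by changing it on a set of probability at most $1/j$, which preserves this convergence. For fixed $j$, the pair $(X_n,\tau_j(X_n))$ converges in law under $P_{n,0}$ to $(X,\tau_j(X))$. If $j(n)\to\infty$ slowly enough, then $T_n=\tau_{j(n)}(X_n)$ satisfies $\Law((X_n,T_n)|P_{n,0})\to\mu$. By \eqref{eq:third} this sequence is $\Theta$-regular with limit $Q$.
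\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:transfer} it suffices to consider the limit experiment. For information $tJ$, the map $x\mapsto t^{-1}J^{-1/2}x$ turns it into the experiment $E_t$ of Section \ref{sec:3} with parameter set $J^{1/2}\Theta$. The functional becomes $AJ^{-1/2}$. It is an invertible linear function of the orthogonal projection onto
\[
J^{-1/2}A^\top\R^k=J^{1/2}G .
\]
A real linear isomorphism is bi-Lipschitz on $\C^d$ and maps $\R^d$ onto itself. It therefore preserves bounded density, and it carries transversality to $G$ into transversality to the image of $G$. So (b) follows from Theorems \ref{thm:threshold} and \ref{thm:geometry}. For the full parameter we have $G=\R^d$ for all $J$, and transversality is automatic. This gives (a). Part (c) is Theorem \ref{thm:line}(b) for the normal law.
\end{proof}

\begin{example}[Estimation of an endpoint]
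Let $Y_1,\dots,Y_n$ be independent and uniform on $[\vt/n,1]$, where $\vt\in\Theta\subset\R$ and $n>\vt$. The statistic $S_n=n\min_iY_i$ is sufficient. By Scheff\'e's lemma its law tends in total variation to $P\ast\varepsilon_\vt$, where $P$ is the standard exponential law. By the representation theorem, every limit $Q$ of a $\Theta$-regular sequence of possibly randomized estimators satisfies \eqref{eq:K}. Conversely, each kernel with \eqref{eq:K} gives such a sequence when it is applied to $S_n$. By Theorem \ref{thm:line}(c), all these limits have the factor $P$ if and only if
\[
\inf\{|\vt-\vt'|:\vt,\vt'\in\Theta,\ \vt\ne\vt'\}=0 .
\]
Thus $\Theta=\mathbb Z\cup\{n+1/n:n\ge2\}$ forces the convolution theorem for the endpoint, although it does so in no LAN model with a real parameter.
\end{example}

\begin{rem}
Two questions are not settled here. When $0<t^*<\infty$, we make no assertion at the single value $t=t^*$. In infinite dimension $t^*$ is given by \eqref{eq:tstar}, but we have no geometric description comparable to Theorem \ref{thm:geometry}(iv).
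\end{rem}

\end{document}
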